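# How Much Can Nested MDS Codes Gain in Index Coding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial clique covers, local colorings, local partial clique covers and their recursive versions all build an index code by nesting MDS codes along a tree. For local colorings, the largest possible gain over the fractional clique cover is known to be $e$. We determine the corresponding limit for deep nesting, with coefficients in general position and directed side information. With $d$ layers and broadcast rate at most $r$, the largest gain is $\exp((1+o(1))\lambda d)$, where $\lambda\in[0,1)$ solves $(1-\lambda)e^{\lambda}=r^{-1/d}$. This holds when $d\to\infty$ and $r$ grows faster than every power of $d$. With unlimited depth and messages of $\ell$ symbols, the largest gain is $\exp(\Theta(\sqrt{\ln r\ln\ell}))$, for large $\ell$ and $(\ln\ell)^6\le r\le\ell$.

We also study the recursive linear program of Agarwal and Mazumdar. If its value on $n$ users is $r$, its gain is at most $\exp(O(\sqrt{\ln(2r)\ln n}))$. For every $\delta>0$, it has value at most $2+\delta$ on directed graphs of arbitrarily large fractional clique cover number. On undirected graphs it equals that number.

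## I. Introduction

In index coding, one sender serves $n$ users over a common channel. Each user wants one message and already holds some of the others, as recorded by a directed side information graph. The sender tries to minimize the broadcast rate, which is the length of the transmission divided by the length of a message.

The basic scheme covers the graph by cliques and sends one sum per clique [4]. Splitting the messages gives the fractional clique cover [5]. Several improvements use maximum distance separable (MDS) codes. Partial clique covers [4] apply an MDS code inside each part of a cover, and local colorings [8] apply one across the parts. Shanmugam, Dimakis and Langberg [9], Arbabjolfaei and Kim [3], and Agarwal and Mazumdar [1] combined the two steps. The last two papers also iterate them, so that the encoder becomes a tree of MDS codes.

The limit of the first step in this development is known exactly. Fractional local coloring improves on the fractional clique cover by a factor of at most $e$, and this constant is sharp [10]. The same bound holds for the partitioned schemes of [9], whose authors concluded that the graph-theoretic bounds then known were not much stronger than coloring. Under recursion, constant factors can compound. The question is how fast they can do so, and at what cost in rate, depth and message length.

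In this paper we determine the exponent of the tradeoff between gain, depth and rate, for rates superpolynomial in the depth. Informally, a layer that multiplies the rate by $1+\epsilon$ can multiply the gain by about $1+\sqrt{2\epsilon}$, and no more. The factor $e$ is the limit for a very expensive layer. We also find, up to a constant in the exponent and over a wide range of rates, the gain available with a given message length at unlimited depth. Our upper bounds apply to every choice of tree and dimensions.

Section II gives the definitions, earlier results and main theorems. Section III states further results on the recursive linear program of [1]. Section IV proves the upper bounds, and Section V constructs the matching codes. Two proofs are deferred to the appendix.

## II. Preliminaries and main results

### A. Notations

- $[M]=\{1,\dots,M\}$.
- $G$ is a directed side information graph on a set $V$ of $n$ users.
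- $B(v)$ is the set of other users whose messages $v$ does **not** know, and $B[v]=B(v)\cup\{v\}$. The graph is *undirected* if $u\in B(v)$ implies $v\in B(u)$.
- A *clique* is a set $I$ with $B(v)\cap I=\emptyset$ for all $v\in I$.
- $\mathrm{FCC}(G)$ is the least total weight of cliques that covers each user with weight at least one. If a random clique contains each user with probability at least $p$, then $\mathrm{FCC}(G)\le1/p$.
- Each message consists of $\ell$ field symbols. As in [1], $\ell$ is called the *node size*.

**Definition (Nested MDS code).** Take a rooted tree whose leaves are the $n\ell$ message symbols. Each vertex $x$ has a positive integer *dimension* $t_x$, equal to one at the leaves. A leaf outputs its symbol. An internal vertex outputs $t_x$ linear combinations of the outputs of its children, and the output of the root is broadcast.

The coefficients are in general position. That is, for every set $X$ of symbols, the map from $X$ to the output of an internal vertex $x$ has rank
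$$\mathrm{rk}_x(X)=\min\Big\{t_x,\ \sum_{y\text{ child of }x}\mathrm{rk}_y(X)\Big\}.\tag{1}$$
Random coefficients over a large field have this property with high probability.

The *depth* is the largest number of internal vertices on a root-to-leaf path. The *rate* is $t_{\rm root}/\ell$, and the *gain* is $\mathrm{FCC}(G)$ divided by the rate. The code is *valid* if every user can decode.

We identify a set of users with its set of symbols. A *$v$-vertex* is a vertex whose subtree contains a symbol of $v$. Sums over $y$ run over the children of $x$.

**Lemma 1.** *A nested MDS code is valid if and only if $\sum_y\mathrm{rk}_y(B[v])\le t_x$ for every user $v$ and every internal $v$-vertex $x$.*

*Proof.* Put $\Delta_x=\mathrm{rk}_x(B[v])-\mathrm{rk}_x(B(v))$. User $v$ decodes exactly when $\Delta_{\rm root}=\ell$. By (1), $\Delta_x\le\sum_y\Delta_y$. When the right side is positive, equality holds exactly when $\sum_y\mathrm{rk}_y(B[v])\le t_x$. ∎

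### B. Prior work

For fractional local colorings, the extremal problem was solved by Simonyi, Tardos and Zsbán [10]. If such a coloring has rate $r\ge2$, then $\mathrm{FCC}(G)\le r^r/(r-1)^{r-1}<er$, and the first bound is best possible.

The recursive program of Agarwal and Mazumdar [1], [2] assigns a value $R(S)$ to the subgraph induced by each nonempty set $S$. Singletons have value one. Otherwise,
$$R(V)=\min_\rho\ \max_{v\in V}\ \sum_{\emptyset\ne S\subsetneq V}\rho_S\min\{|S\cap B[v]|,\ R(S)\},\tag{2}$$
where $\rho_S\ge0$ and $\sum_{S\ni v}\rho_S\ge1$ for all $v$. We write $R(G)=R(V)$. Recursive local time sharing [3] instead charges a set its full value whenever it meets $B[v]$. Denote that bound by $R_{\rm LTS}$, so that $R\le R_{\rm LTS}$.

A solution of (2) gives a nested MDS code. Suppose each $S$ has a code of rate $R(S)$ and node size $\ell_S$. Take a rational optimum $\rho$ and a sufficiently divisible $\ell$. Place $\rho_S\ell/\ell_S$ copies of the code for $S$ under a root of dimension $\ell R(V)$, and delete surplus leaves. In one copy, $B[v]$ has rank at most $\ell_S\min\{|S\cap B[v]|,R(S)\}$, so Lemma 1 shows that the code is valid.

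### C. Our main results

Let
$$\psi(\lambda)=-\lambda-\ln(1-\lambda)=\frac{\lambda^2}2+\frac{\lambda^3}3+\cdots\qquad(0\le\lambda<1),$$
and define
$$\Phi_d(r)=\exp\Big(d\,\psi^{-1}\Big(\frac{\ln r}{d}\Big)\Big).$$
Thus $\Phi_d(r)=e^{\lambda d}$ with $(1-\lambda)e^\lambda=r^{-1/d}$.

Let $\Gamma(d,r)$ be the supremum of the gain over all directed graphs and all valid nested MDS codes of depth at most $d$ and rate at most $r$.

**Theorem 2 (Depth).** *For all $d\ge1$ and $r\ge1$,*
$$\Gamma(d,r)\le2\,\Phi_d(2r).$$
*For all sufficiently large $d$ and all $r\ge d^9$,*
$$\Gamma(d,r)\ge d^{-9}\,\Phi_d(r/d^9).$$

The function $\psi^{-1}$ is increasing and concave, and it vanishes at zero. Also $\ln\Phi_d(r)=\Omega(\sqrt d)$ for $r\ge e$. Hence, if $d\to\infty$ and $\ln r/\ln d\to\infty$, the two bounds give
$$\ln\Gamma(d,r)=(1+o(1))\ln\Phi_d(r).$$
This is $(1+o(1))\sqrt{2d\ln r}$ when $\ln r=o(d)$, and $(1-o(1))d$ when $d=o(\ln r)$.

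It is noted in [1] that the node size multiplies at every step of the recursion. The next theorem shows how much node size a given gain requires. Let $\Gamma^*(\ell,r)$ be the supremum of the gain over valid nested MDS codes of any depth, with node size at most $\ell$ and rate at most $r$.

**Theorem 3 (Node size).** *There is an absolute constant $C$ such that, for all $\ell,r\ge1$,*
$$\ln\Gamma^*(\ell,r)\le C\sqrt{\ln(2r)\ln(2r\ell)}.$$
*For sufficiently large $\ell$ and $(\ln\ell)^6\le r\le\ell$,*
$$\ln\Gamma^*(\ell,r)=\Theta\big(\sqrt{\ln r\,\ln\ell}\big).$$

*Remark (Scope).* The upper bounds apply to the codes obtained from (2). The lower bounds use the exact ranks (1), which (2) only estimates, and we do not claim that (2) attains them. We do not determine the order of $\Gamma(d,r)$ for fixed $r>2$. Codes that rely on special coefficients, such as interlinked cycle codes [11], are not covered.

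## III. Further results: the recursive linear program

The results of this section concern (2) itself, with no limit on depth or node size.

**Theorem 4.** *There is an absolute constant $C$ such that every directed graph on $n\ge2$ users with $R(G)=r$ satisfies*
$$\mathrm{FCC}(G)\le r\exp\big(C\sqrt{\ln(2r)\ln n}\big).$$

In particular, $R(G)=n^{o(1)}$ forces $\mathrm{FCC}(G)=n^{o(1)}$. Algebraic codes, in contrast, can have bounded rate while $\mathrm{FCC}(G)$ is a power of $n$ [5]. The dependence on $n$ cannot be removed at any rate above two.

**Theorem 5.** *If $R(G)\le2$, then $\mathrm{FCC}(G)\le4$. For every $\delta>0$, there are directed graphs with $R(G)\le R_{\rm LTS}(G)\le2+\delta$ and $\mathrm{FCC}(G)$ arbitrarily large.*

Theorems 4 and 5 are proved in the appendix.

Agarwal, Flodin and Mazumdar [2] asked whether their schemes approximate the broadcast rate better than FCC on special graph families. For program (2) on undirected families, the answer is no. This extends the corresponding equality for fractional local colorings, due to Körner, Pilotto and Simonyi [6].

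**Theorem 6.** *If $G$ is undirected, then $R(G)=\mathrm{FCC}(G)$.*

*Proof.* Cliques have value one, so $R\le\mathrm{FCC}$. For the converse, use induction on $n$ and take an optimal $\rho$ in (2). Each proper subset $S$ has a fractional clique cover $(y_{S,I})_I$ of weight at most $R(S)$. We may assume that it covers each user of $S$ exactly once.

Give each pair $(S,I)$ an independent exponential clock of rate $\rho_Sy_{S,I}$. Select $v$ if the first clique to ring among those meeting $B[v]$ contains $v$. The cliques meeting $B[v]$ have total rate at most $R(G)$, by (2). Those containing $v$ have total rate at least one. So $v$ is selected with probability at least $1/R(G)$.

Suppose $u$ and $v$ are selected and $u\in B(v)$. Then also $v\in B(u)$, so each of their two clocks rings no later than the other. They therefore lie in a common clique, a contradiction. Thus the selected users form a clique. ∎

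## IV. From codes to clique covers (upper bounds in Theorems 2 and 3)

The proof in [10] selects colors at random. We replace that selection by a branching process on the encoding tree. Fix a valid code, and let $r$ be its rate. This suffices, since our bounds increase with $r$.

### A. Bounded depth

Define a random multiset $Z_x$ of leaves for each vertex $x$. At a leaf, $Z_x=\{x\}$ with probability $1/2$ and is empty otherwise. At an internal vertex, take a Poisson number of independent copies of each $Z_y$, with mean $t_y/t_x$, and form their multiset union.

A *hit* for $v$ is an occurrence of a symbol of $B[v]$. Let $I$ consist of the users $v$ for which $Z_{\rm root}$ contains exactly one hit, and that hit is a symbol of $v$. Then $I$ is a clique, because a user $u\in I\cap B(v)$ would give $v$ a second hit.

Fix $v$. Let $q_x$ be the probability that $Z_x$ contains a hit. Let $w_x$ be the probability that it contains exactly one hit and that this hit belongs to $v$. With $\lambda_x=\sum_yt_yq_y/t_x$, Poisson thinning gives
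$$q_x=1-e^{-\lambda_x},\qquad t_xw_x=e^{-\lambda_x}\sum_yt_yw_y.\tag{3}$$

We compare the hitting probability with the rank. Put
$$m_x=\mathrm{rk}_x(B[v]),\qquad z_x=m_x-t_xq_x.$$
Since $t_xq_x\le\min\{t_x,\sum_yt_yq_y\}$, equation (1) and induction show that $z_x\ge0$ everywhere. At a symbol of $v$ we have $z_x=1/2$.

At an internal $v$-vertex, Lemma 1 gives $m_x=\sum_ym_y\le t_x$. By induction,
$$z_x\ge\sum_yz_y=m_x-t_x\lambda_x>0,$$
so $\lambda_x<1$. The ratio $(m-t_xq_x)/(m-t_x\lambda_x)$ is nonincreasing in $m$. Hence
$$z_x\ge\frac{1-q_x}{1-\lambda_x}\sum_yz_y=e^{\psi(\lambda_x)}\sum_yz_y.\tag{4}$$

Consider the path from the root to a uniformly random symbol of $v$. Below, $\sum_x$ runs over its internal vertices. Unrolling (3) and (4) gives
$$r\,w_{\rm root}=\tfrac12\,\mathbb E\exp\Big(-\sum_x\lambda_x\Big),\qquad r\ge\frac{z_{\rm root}}\ell\ge\tfrac12\,\mathbb E\exp\Big(\sum_x\psi(\lambda_x)\Big).$$

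Let $\bar\lambda=\frac1d\mathbb E\sum_x\lambda_x$. The function $\psi$ is convex with $\psi(0)=0$. Jensen's inequality therefore yields $d\psi(\bar\lambda)\le\ln(2r)$ and
$$\Pr[v\in I]=w_{\rm root}\ge\frac{e^{-d\bar\lambda}}{2r}\ge\frac1{2r\,\Phi_d(2r)}.$$
This proves the upper bound in Theorem 2. ∎

### B. Unlimited depth

A layer that barely splits the symbols of a user should barely count. To make this precise, partition the children of each internal vertex $x$ into *groups*, each of total dimension at most $t_x$. At a $v$-vertex $x$, let $\sigma_g$ be the fraction of the symbols of $v$ below $x$ that lie below group $g$. Put $D_x=1-\max_g\sigma_g$.

**Lemma 7.** *If $\mathbb E\sum_xD_x\le D$ for every user, then the gain is at most $\exp\big(O(\sqrt{D\ln(2r)}+\ln(2r))\big)$.*

*Proof.* Modify the branching process. Independently in each group, choose at most one child, taking $y$ with probability $t_y/t_x$. Define $I,q_x,w_x,\lambda_x,m_x,z_x$ as before. Again $z_x\ge0$ everywhere, while $z_x>0$ and $\lambda_x<1$ at internal $v$-vertices.

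Fix such a vertex and drop the subscript $x$. Group $g$ produces a hit with probability $a_g=\sum_{y\in g}t_yq_y/t$. In (3), the factor $e^{-\lambda}$ for a child in $g$ becomes $\prod_{g'\ne g}(1-a_{g'})$. By Jensen's inequality,
$$w_{\rm root}\ge\frac1{2r}\exp\Big(-\mathbb E\sum_x\mathcal L_x\Big),\qquad \mathcal L=\sum_g(1-\sigma_g)\ln\frac1{1-a_g}.\tag{5}$$

*Step 1: a quantity that telescopes.* Put
$$\pi_g=\sum_{y\in g}\frac{m_y}m,\qquad\zeta_g=\sum_{y\in g}\frac{z_y}z,\qquad K=\sum_g\sigma_g\ln\frac{\sigma_g}{\pi_g}+\sum_g\sigma_g\ln\frac{\sigma_g}{\zeta_g}.$$
By the log-sum inequality, replacing the groups by single children can only increase $K$. The resulting terms telescope along the path, so
$$\mathbb E\sum_xK_x\le\ln\frac{m_{\rm root}}\ell+\ln\frac{2z_{\rm root}}\ell\le2\ln(2r).\tag{6}$$

Write $\mathrm{kl}(s,p)=s\ln(s/p)-s+p$, which is at least $(\sqrt s-\sqrt p)^2$. Then
$$K=\sum_g\mathrm{kl}(\sigma_g,\pi_g)+\sum_g\mathrm{kl}(\sigma_g,\zeta_g)+\frac{t(\lambda-q)}z.$$
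For a set $U$ of groups, write $\sigma(U)=\sum_{g\in U}\sigma_g$, and similarly for $\pi,\zeta,a$. The log-sum inequality and $z\le m\le t$ give
$$\mathrm{kl}(\sigma(U),\pi(U))\le K,\qquad\mathrm{kl}(\sigma(U),\zeta(U))\le K,\qquad\lambda-q\le\frac{t(\lambda-q)}z\le K.\tag{7}$$

We use two more facts. Some group in $U$ produces a hit with probability at least $a(U)/2$, and in particular $\lambda\le2q$. Also, $\lambda-q$ is at least the probability that two or more groups produce hits.

*Step 2: the linear part of $\mathcal L$.* If some $\sigma_g\ge1/2$, let $U$ consist of all the other groups. Otherwise choose $U$ with $1/4\le\sigma(U)\le1/2$. In both cases $\beta=\sigma(U)$ satisfies $\beta\le\min\{D_x,1/2\}$, and $1-\sigma_g\le4\beta$ for $g\notin U$.

Put $\varepsilon=2\sqrt{\beta K}+K$. By (7), both $\pi(U)$ and $\zeta(U)$ are within $\varepsilon$ of $\beta$. Since $t\,a(U)=m\pi(U)-z\zeta(U)$ and $tq=m-z$, we obtain
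$$|a(U)-q\beta|\le2\varepsilon.$$

Suppose $q\beta>4\varepsilon$. Then $a(U)\ge q\beta/2$ and $a(U^c)\ge q/4$, so
$$K\ge\lambda-q\ge\tfrac14a(U)a(U^c)\ge q^2\beta/32.$$
This gives $q\beta\le\sqrt{32\beta K}\le3\varepsilon$, a contradiction. Thus $q\beta\le4\varepsilon$, and
$$\sum_g(1-\sigma_g)a_g\le a(U)+4\beta\lambda\le38\varepsilon.\tag{8}$$

*Step 3: the logarithm.* If $a_g\le3/4$, then $\ln\frac1{1-a_g}\le3a_g$. At most one group has $a_g>3/4$. For such a group, let $T$ be the set of other groups and put $s=\sigma(T)$. We may assume $s>0$.

We have $\lambda-q\ge\frac38a(T)$, so (7) gives
$$\frac{m\pi(T)}z=\zeta(T)+\frac{t\,a(T)}z\le2s+5K.$$
Moreover $1-a_g\ge1-q\ge z/m$. Therefore
$$s\ln\frac1{1-a_g}\le s\ln\frac{m\pi(T)}{zs}+s\ln\frac s{\pi(T)}\le(s+5K)+(s+K)\le3sa_g+6K.$$

Together with (8), this shows $\mathcal L_x\le120\,(2\sqrt{D_xK_x}+K_x)$. Now apply Cauchy–Schwarz, (6) and (5). ∎

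*Proof of the upper bound in Theorem 3.* Working down from the root, replace the dimension of each child $y$ of $x$ by $\min\{t_y,t_x\}$. By (1), this preserves the rank function at the root, and hence validity. Let every child form its own group. Then $D_x$ is at most the entropy of $(\sigma_g)_g$. By the chain rule, these entropies have expected sum at most $\ln\ell$. Apply Lemma 7 with $D=\ln\ell$. ∎

## V. Achievability scheme (lower bounds in Theorems 2 and 3)

### A. Graphs from pairs of sets

Let $\mathcal V$ be a family of pairs $v=(P_v,Q_v)$ of disjoint subsets of a finite set, with $P_v\ne\emptyset$. Define a side information graph on $\mathcal V$ by
$$u\in B(v)\iff P_u\subseteq Q_v.\tag{9}$$
The universal graphs of [10] have this form. A *test* is an increasing $\{0,1\}$-valued function of a set.

**Lemma 8.** *For any random pair $(P,Q)$, with the maximum taken over all tests,*
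$$\Pr[(P,Q)\in\mathcal V]\le\mathrm{FCC}(G)\cdot\max_f\Pr[f(P)=1,\ f(Q)=0].$$

*Proof.* Given a clique $I$, let $f(X)=1$ when $X\supseteq P_u$ for some $u\in I$. Each $v\in I$ has $f(P_v)=1$ and $f(Q_v)=0$. Sum over an optimal fractional clique cover. ∎

### B. Code construction

**Proposition 9.** *Let $h\ge1$ and $k\ge2$ be integers, and let $0<\kappa<1$ with $\kappa k\ge3/2$. Put*
$$A=\frac{hk}{1-\kappa},\qquad c=\max_{0\le p\le1}\frac{kp(1-p)^{k-1}}{1-\kappa(1-p)^k}.$$
*Some directed graph has a valid nested MDS code of depth $h+1$, node size at most $k^h$, rate at most $5A^2\kappa^{-h}$, and gain at least $c^{-h}/(200A^2)$.*

Let $L=\lceil3A\rceil$, and let $M$ be large. We define random pairs $(P^{(i)},Q^{(i)})$ of sets of words in $[M]^i$. The set $P^{(0)}$ consists of the empty word, and $Q^{(0)}=\emptyset$.

To pass from $i$ to $i+1$, define a *slot* as follows. With probability $\kappa$, take a copy of $(P^{(i)},Q^{(i)})$. Otherwise take $(\emptyset,[M]^i)$. Then prefix all words in the pair by one uniformly random letter.

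Draw $k$ independent slots $(P_j,Q_j)$. Draw $kL$ further independent slots, and let $Y$ be the union of their first components. Set
$$P^{(i+1)}=\bigcup_{j=1}^kP_j,\qquad Q^{(i+1)}=Y\cup\bigcup_{j=1}^kQ_j.$$

The set $Y$ adds little rank. Its purpose is to substitute for any $k-1$ of the slots, which lets us treat the slots independently. The proof below is a hybrid argument, in the spirit of Zhu's treatment of fractional colorings of graph products [12].

**Lemma 10.** *Put $\gamma_i=(\kappa c(1+1/h))^i/(1-\kappa)$. Every test $f$ satisfies*
$$\Pr[f(P^{(i)})=1,\ f(Q^{(i)})=0]\le\gamma_i\big(1-\kappa\Pr[f(Q^{(i)})=0]\big).$$

*Proof.* For $i=0$ the right side is at least one. Assume the claim for $i$. Conditional on its letter, a slot then satisfies
$$\Pr[g(P_j)=1,\ g(Q_j)=0]\le\kappa\gamma_i\Pr[g(Q_j)=1]\tag{10}$$
for every test $g$. Indeed, unless $g$ vanishes on all sets of words beginning with that letter, it equals one on the set of all such words.

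Fix $f$. Call slot $j$ *active* if $f(Y\cup Q_j)=1$, and let $N$ count the active slots. Let $E_j$ be the event that no slot other than $j$ is active. Write $P_{-j}$, $P_{>j}$ and $Q_{<j}$ for the indicated unions. Conditional on $Y$ and the other slots,
$$g_j(X)=f(P_{-j}\cup X)\ f(Q_{<j}\cup X\cup P_{>j})\ \mathbf 1[E_j]$$
is a test.

Suppose $f(P^{(i+1)})=1$ and $f(Q^{(i+1)})=0$. Then no slot is active. Replace $P_1,\dots,P_k$ by $Q_1,\dots,Q_k$ one at a time. At some step $j$ the value of $f$ falls from one to zero, and for this $j$ we have $g_j(P_j)=1$ and $g_j(Q_j)=0$. By (10), the probability we want to bound is at most
$$\kappa\gamma_i\sum_j\Pr[f(P_{-j}\cup Q_j)=1,\ E_j].\tag{11}$$

The outcomes in which $j$ is active contribute at most $\Pr[N=1]$ to the sum. For the others, note that $Y$ contains $L$ independent copies of $P_{-j}$, all independent of the first $k$ slots. By exchangeability,
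$$\Pr[f(P_{-j}\cup Q_j)=1,\ f(Y\cup Q_j)=0]\le\frac1{L+1}.$$
So the sum in (11) is at most $\Pr[N=1]+k/L$.

Given $Y$, the variable $N$ is binomial with $k$ trials. The definition of $c$ gives
$$\Pr[N=1]\le c\,(1-\kappa\Pr[N=0])\le c\,\big(1-\kappa\Pr[f(Q^{(i+1)})=0]\big).$$
Taking $p=1/k$ shows that $c\ge1/e$. Hence $k/L\le c(1-\kappa)/h$, which completes the induction. ∎

*Proof of Proposition 9.* Put $\ell=\lceil(\kappa k)^h/2\rceil$. Call an outcome *good* if all letters drawn in generating $(P^{(h)},Q^{(h)})$ are distinct and $|P^{(h)}|\ge\ell$.

When the letters are distinct, $|P^{(h)}|$ is the size of generation $h$ of a branching process with offspring law $\mathrm{Bin}(k,\kappa)$. That generation has mean $(\kappa k)^h$ and second moment at most
$$(\kappa k)^{2h}\Big(1+\frac{1-\kappa}{\kappa k-1}\Big)\le3(\kappa k)^{2h}.$$
By the Paley–Zygmund inequality, its size is at least $\ell$ with probability at least $1/12$. For large $M$, an outcome is therefore good with probability at least $1/13$.

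Let $\mathcal V$ consist of the pairs arising from good outcomes. Each such pair is disjoint. Define $G$ by (9). Lemmas 8 and 10 give
$$\mathrm{FCC}(G)\ge\frac1{13\gamma_h}\ge\frac{1-\kappa}{13e}(\kappa c)^{-h}.\tag{12}$$

For the code, use the prefix tree of $[M]^h$. Give each prefix of length $h-i$ the dimension
$$t^{(i)}=(1+iL)k^i.$$
Each user $v$ chooses $\ell$ words of $P_v$ and attaches one of its symbols below each. Delete the vertices that have no symbol below them.

We check Lemma 1 for a user $v$, fixing a good outcome that produces it. By (9), every symbol of $B[v]$ is attached to a word of $P_v\cup Q_v$. At a word chosen by $v$, the only such symbol is its own, and $t^{(0)}=1$.

Now take a $v$-vertex that is a prefix of length $h-i$, with $i\ge1$. The letters are distinct, so the words of $P_v\cup Q_v$ below it come from a single copy of $(P^{(i)},Q^{(i)})$. The $k$ main slots of that copy contribute rank at most $kt^{(i-1)}$. Its set $Y$ has at most $Lk^i$ words, each contributing rank at most one. The total is at most $t^{(i)}$, so the code is valid.

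The rate is at most $2(1+hL)\kappa^{-h}\le10hA\kappa^{-h}$. Since $h/(1-\kappa)\le A/2$, this and (12) give the stated bounds. ∎

### C. Choice of parameters

*Lower bound in Theorem 2.* Let $x=\frac1d\ln(r/d^9)$, and let $x'$ be the point of $[1/d,\ln d]$ nearest to $x$. Take
$$h=d-1,\qquad k=d^2,\qquad\lambda=\psi^{-1}(x'),\qquad\kappa=e^{-x'}=(1-\lambda)e^\lambda.$$
Then $\kappa k\ge d$, $1-\kappa\ge1/(2d)$ and $A\le2d^4$.

For $p<1$, write $(1-p)^k=e^{-\mu}$. We have
$$kp(1-p)^{k-1}=k(e^{\mu/k}-1)e^{-\mu}\le\mu e^{-\mu}+\frac{\mu^2e^{-\mu/2}}{2k}\le\mu e^{-\mu}+\frac2k.$$
The inequality $1+\mu-\lambda\le e^{\mu-\lambda}$ rearranges to
$$\mu e^{-\mu}\le e^{-\lambda}(1-\kappa e^{-\mu}).$$
Hence $c\le e^{-\lambda}+4/d\le e^{-\lambda+11/d}$.

For large $d$, Proposition 9 gives rate at most $20d^8e^{xd+1}\le r$ and gain at least $e^{\lambda d-12}/(800d^8)$.

It remains to check that $\Phi_d(r/d^9)\le e^{\lambda d+1}$. This is immediate if $x\le x'$. Otherwise $x'=\ln d\ge\psi(1-1/d)$, so $\lambda\ge1-1/d$, while $\Phi_d\le e^d$ always. ∎

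*Lower bound in Theorem 3.* Take $k=2$, $h=\lfloor\log_2\ell\rfloor$ and $\kappa=r^{-1/(4h)}$. For large $\ell$ we have $8\le\ln r\le h$. Thus $\kappa\ge3/4$, $1-\kappa\ge\ln r/(8h)$ and $A\le2h^2$. Moreover,
$$1-\kappa(1-p)^2=2p(1-p)+p^2+(1-\kappa)(1-p)^2\ge2p(1-p)\big(1+\sqrt{1-\kappa}\big).$$
Proposition 9 therefore gives node size at most $\ell$, rate at most $20h^4r^{1/4}\le r$, and gain at least
$$\frac{\big(1+\sqrt{\ln r/(8h)}\big)^h}{800h^4}=\exp\big(\Omega(\sqrt{\ln r\ln\ell})\big).\qquad∎$$

## Appendix

### A. Proof of Theorem 4

We first prove two facts by induction on $|V|\ge2$.

(a) Allowing $S=V$ in (2), with value $R(V)$, does not lower the optimum.

(b) $R(S)\le R(V)$ for every nonempty $S\subseteq V$.

We may assume $\rho_V\le1$. By (b) for smaller sets, excess coverage can be removed by deleting users from proper subsets, splitting weights as needed. So we may take every cover to be exact. The cost to $v$ is then at most $|B[v]|$.

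For (a), suppose an exact cover has cost $t<R(V)$. If $\rho_V=1$, then $|B[v]|\le t$ for all $v$, and the cover by singletons gives a contradiction. Otherwise, delete $V$ and rescale the other weights. A user with $|B[v]|\le t$ still pays at most $t$. Any other user was paying at least $t\rho_V$ for $V$, so it too now pays at most $t$. This again contradicts $t<R(V)$.

For (b), singletons are immediate. For a larger proper subset $S$, intersect an optimal cover of $V$ with $S$, and apply the induction hypotheses.

Now build the code of Section II-B from exact covers. At a vertex representing $S$, make the number of copies of each child code $S'$ divisible by $|S|$. For every $S'$, put a fraction $|S'|/|S|$ of its copies into one common group. Exactness gives $\sum_{S'}\rho_{S'}|S'|=|S|$. By (b), this group has dimension
$$\ell_S\sum_{S'}\rho_{S'}\frac{|S'|}{|S|}R(S')\le\ell_SR(S).$$
Let each remaining child form its own group. Its dimension is also at most $\ell_SR(S)$.

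The random path of $v$ moves to a copy of $S'\ni v$ with probability $\rho_{S'}$. Hence
$$D_x\le\sum_{S'\ni v}\rho_{S'}\Big(1-\frac{|S'|}{|S|}\Big)\le\sum_{S'\ni v}\rho_{S'}\ln\frac{|S|}{|S'|}.$$
These terms telescope in expectation to $\ln n$. Apply Lemma 7 with $D=\ln n$, and use $r\le n$. ∎

### B. Proof of Theorem 5

**Rate at most two.** Take a linear code with $\ell$ symbols per user and at most $2\ell$ transmissions. Let $W_v$ be the $\ell$-dimensional span of the columns of $v$. Decoding requires $W_v\cap\sum_{u\in B(v)}W_u=0$. So the spaces $W_u$ with $u\in B(v)$ all coincide and differ from $W_v$.

Mark each subspace independently with probability $1/2$. Select $v$ if $W_v$ is marked and no $W_u$ with $u\in B(v)$ is marked. The selected users form a clique, which contains each user with probability at least $1/4$.

**The graph.** Assume $\delta\le1$. Fix $d\ge4$, put $\theta^*=\delta/(20d)$, and let $M$ be large. A *site* is a nonempty word over $[M]$ of length at most $d$, and its *level* is its length.

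Give each site $a$ an independent uniform number $U_a\in(0,1)$. At time $\theta\in[0,\theta^*]$, its *state* is *open* if $U_a>1/2$, *full* if $U_a\le\theta$, and *closed* otherwise. Give each level-$d$ site an independent uniform sign $\xi_a$.

Define $X(\theta,\xi)\subseteq[M]^d\times\{\pm1\}$ to contain $(a,s)$ in either of two cases:

- all nonempty prefixes of $a$, including $a$, are open, and $s=\xi_a$;
- the shortest nonempty prefix of $a$ that is not open is full.

This set increases with $\theta$. The sets $P=X(0,\xi)$ and $Q=X(\theta^*,-\xi)$ are disjoint.

Call an outcome *typical* if every word of length less than $d$ has at least $(\frac12-\theta^*)M$ open children, and at most $(\frac12+2\theta^*)M$ children that are open or full at time $\theta^*$. By the Chernoff and union bounds, this has probability at least $1/2$ for large $M$. Let $G$ be the graph (9) on the pairs $(P,Q)$ from typical outcomes.

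**The rate.** Let $S_a$ consist of the users whose set $P$ contains a word with prefix $a$. For such a user, all prefixes of $a$ are open. If $a$ has level $d$, the sign splits $S_a$ into two cliques, so $R_{\rm LTS}(S_a)\le2$.

For a shorter word $a$, cover $S_a$ by the sets $S_b$ of its children, each with weight $1/((\frac12-\theta^*)M)$. By symmetry among the children, these are proper subsets. For $v\in S_a$, the set $S_b$ meets $B[v]$ only if $b$ is open or full in the outcome producing $v$. Induction gives
$$R_{\rm LTS}(G)\le2\Big(\frac{1+4\theta^*}{1-2\theta^*}\Big)^d\le2e^{7\theta^*d}\le2+\delta.$$

**The clique cover.** Fix a test $f$ and a time $\theta$. Put
$$F=f(X(\theta,\xi)),\qquad\omega=\mathbb E\,\mathrm{Var}(F\mid\text{all states}).$$
A site is *pivotal* if setting it to closed and setting it to full give different values of $F$. This depends only on the variables outside its subtree. If the site is not pivotal, the variables in its subtree do not affect $F$. Let $J_i$ be the expected number of pivotal sites at level $i$.

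**Lemma 11.** *If $J_i\le J$ for $m\ge2$ levels, then $\omega\le J\exp(-c_0\sqrt{\ln m})$, where $c_0>0$ is an absolute constant.*

Assume the lemma for now. Differentiating the product measure gives Russo's formula $\frac{d}{d\theta}\mathbb EF=\sum_iJ_i$. So some $\theta\in(0,\theta^*)$ has $\sum_iJ_i\le1/\theta^*$. At this time, at least $d/2$ levels satisfy $J_i\le40/\delta$.

Let $p=\mathbb E[F\mid\text{all states}]$. We have $P\subseteq X(\theta,\xi)$ and $X(\theta,-\xi)\subseteq Q$. Therefore
$$\Pr[f(P)=1,\ f(Q)=0]\le\mathbb E\min\{p,1-p\}\le2\omega.$$
Lemmas 8 and 11 now give
$$\mathrm{FCC}(G)\ge\frac\delta{160}\exp\big(c_0\sqrt{\ln(d/2)}\big),$$
which tends to infinity with $d$. ∎

*Proof of Lemma 11.* Assume $\omega>0$. Regard each sign as a variable of level $d+1$ in the subtree of its site.

Let $F=\sum_SF_S$ be the orthogonal (Efron–Stein) decomposition over sets $S$ of variables [7, Ch. 8]. If $F'$ is obtained by resampling a set $T$ of variables, then $\mathbb E[FF']=\sum_{S\cap T=\emptyset}\|F_S\|^2$. For a function $\phi$ of $S$, write $\langle\phi\rangle=\sum_S\phi(S)\|F_S\|^2$.

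Say that a site *reaches* $j$ if its subtree contains a variable of $S$ of level at least $j$. For $1\le i\le j\le d$, put
$$\nu(i,j)=\big\langle\#\{\text{level-}i\text{ sites that reach }j\}\big\rangle.$$
This is nonincreasing in $j$, and
$$\omega\le\nu(i,j)\le\nu(i,i)\le J_i/4.\tag{13}$$
The first inequality holds because $\omega$ is the total weight of the sets containing a sign. For the last, $\nu(i,i)$ sums the expected conditional variances of $F$ over the level-$i$ subtrees. Each conditional variance is at most $1/4$, and vanishes unless the site is pivotal.

*Claim.* If $l\le i<j$ and $J_i\le J$, then
$$\nu(l,i)-\nu(l,j)\ge\frac{\big(2\nu(l,j)-\nu(i,j)\big)_+^3}{8J^2}.\tag{14}$$

For a level-$l$ site $u$, let $N_u$ count the level-$i$ sites in its subtree that reach $i$. Let $H_u$ count those that reach $j$. The left side of (14) equals
$$\Delta=\Big\langle\sum_u\mathbf 1[N_u\ge1,\ H_u=0]\Big\rangle.$$
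Also
$$W:=\Big\langle\sum_u\mathbf 1[H_u=1]\Big\rangle\ge2\nu(l,j)-\nu(i,j).$$
We may assume $W>0$. Put $\eta=2W/J$, which is at most $1/2$ by (13).

Fix a level-$i$ site $a$ in the subtree of $u$. Form a second copy of the variables outside the subtree of $a$ as follows. For every other level-$i$ site below $u$, resample the variables of level at least $j$ in its subtree. Independently, with probability $\eta$, resample that whole subtree. Leave all other variables unchanged.

The two copies define functions $g_a,g_a'$ of the variables in the subtree of $a$. Let $\bar g_a,\bar g_a'$ be their conditional expectations given the state of $a$. Covariances below are taken over the variables in this subtree. The resampling formula gives
$$\sum_a\mathbb E\,\mathrm{Cov}(g_a,g_a')\ge\Big\langle\sum_u(1-\eta)^{N_u-1}\mathbf 1[H_u=1]\Big\rangle\ge W-\eta\,\nu(i,i)\ge\frac W2,$$
$$\sum_a\mathbb E\,\mathrm{Cov}(\bar g_a,\bar g_a')\le\Big\langle\sum_uN_u(1-\eta)^{N_u-1}\mathbf 1[H_u=0]\Big\rangle\le\frac\Delta\eta.$$

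Both covariances vanish unless $a$ is pivotal in both copies. In that case $\bar g_a$ and $\bar g_a'$ increase along the order closed, open, full. They vanish on the closed state, which has probability at least $1/4$. Expanding the covariance over pairs of states gives $\mathrm{Cov}(\bar g_a,\bar g_a')\ge\frac14\mathbb E[\bar g_a\bar g_a']$. Since $g_a$ and $g_a'$ are Boolean,
$$\mathrm{Cov}(g_a,g_a')\le\mathbb E[g_ag_a']\le\sqrt{\mathbb E[\bar g_a\bar g_a']}\le2\sqrt{\mathrm{Cov}(\bar g_a,\bar g_a')}.$$
Cauchy–Schwarz over the pivotal sites now gives $W/2\le2\sqrt{J\Delta/\eta}$. Thus $\Delta\ge W^3/(8J^2)$, which proves the claim.

Call a level *good* if $J_i\le J$, and put $b=\lceil17(J/\omega)^3\rceil$. Consider an interval $[l,l']$ with good endpoints that contains exactly $b^s+1$ good levels, where $s\ge1$. Divide it into $b$ consecutive intervals of the same kind, each containing $b^{s-1}+1$ good levels.

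By (13), one of these intervals, say $[i,j]$, satisfies
$$\nu(l,i)-\nu(l,j)\le\frac J{4b}<\frac{\omega^3}{64J^2}.$$
By (14) and (13),
$$\nu(i,j)>2\nu(l,j)-\frac\omega2\ge\frac32\,\nu(l,l').$$
Repeat the argument inside $[i,j]$. After $s$ steps we obtain $(3/2)^s\omega\le J/4$, an inequality that also holds for $s=0$.

Taking $s=\lfloor\log_b(m-1)\rfloor$ gives
$$\ln m\le(s+1)\ln b=O\big(\ln^2(J/\omega)\big),$$
which is the assertion of the lemma. ∎
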